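\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Dense Hebbian neural networks:\\ a direct proof of the replica symmetric formula for supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the replica symmetric pressure and self-consistency equations found by Agliari et al.\ for dense supervised Hebbian networks at high load. Their derivation first replaces the synaptic tensor with a Gaussian one, by appeal to the central limit theorem and to universality. We interpolate the Hebbian couplings themselves, and one Taylor expansion in the energy of a single archetype takes the place of that reduction. The self-consistency equations are read off the decoupled end of the interpolation. The proof covers every even interaction order $P\ge4$ and every temperature, load and dataset size. Like the original statement, it assumes that the order parameters self-average. We show by an example that this assumption must include the archetypes that are not being retrieved.
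\end{abstract}

\section{Introduction}

A network of $N$ neurons that interact in groups of $P$ can store on the order of $N^{P-1}$ patterns \cite{Gardner}. Agliari et al.\ \cite{source} studied the supervised version of this network, in which the patterns, called archetypes, are hidden and the couplings are built from labelled noisy examples. Their main result \cite[Proposition 1]{source} gives the quenched statistical pressure and the self-consistency equations under the replica symmetric (RS) assumption. Their phase diagrams follow from it.

Their derivation has four stages. The average of the examples in each class is replaced by a Gaussian variable through the central limit theorem. Products of these variables are replaced by independent Gaussians through universality \cite{CH}. The resulting model is solved by Guerra's interpolation \cite{Guerra}. Finally, the pressure is extremized. Later treatments of dense networks also pass through a Gaussian tensor (see e.g.\ \cite{RSB,biased}). This reduction is the delicate part: the number of examples is finite, and the products are dependent, whereas \cite{CH} deals with independent couplings.

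Here only the interpolation is kept. An archetype that is not retrieved contributes an energy of order $N^{1-P/2}$, and this energy is independent of the rest of the disorder. A Taylor expansion therefore gives its Boltzmann-Gibbs average in terms of its covariance, which is all that the interpolation needs. No extremization is required either, because the order parameters can be computed exactly where the neurons decouple. Beyond elementary calculus and algebra, the proof uses only Hoeffding's inequality and a scalar Gaussian integration by parts.

The ingredients have precedents. Expanding pattern by pattern to second order is customary in replica computations \cite{Gardner,TT}. Removing one pattern is a standard cavity step \cite{Talagrand}, and approximate integration by parts is the method of \cite{CH}. The closest rigorous work is by Bovier and Niederhauser. For binary patterns and above a threshold temperature, they prove an identity between energy and overlap \cite[Theorem 1.5]{BN} analogous to our Lemma~\ref{lem:one}. We borrow their way of dominating the energy of a pattern by the square of a sub-Gaussian variable. For $P=2$, Ali et al.\ \cite{Ali} determine the free energy with no RS assumption, and they too separate a bounded number of condensed patterns by a cutoff. Our contribution is to combine these ideas into a short argument for the dense supervised model that works at all temperatures. No theorem from these papers is used.

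The paper is organized as follows. Sec.~\ref{sec:model} defines the network. Sec.~\ref{sec:findings} states the result (Subsec.~\ref{sec:high}) and relates it to the Gaussian interpolation of \cite{source} (Subsec.~\ref{sec:gauss}). Sec.~\ref{sec:end} concludes. The whole proof of the main result is in Appendix~\ref{app:main}; the other two appendices only concern the form of the hypothesis.

\section{The dense Hebbian network with supervision}\label{sec:model}

Fix an even $P\ge4$, a number of examples $M\ge1$, a quality $r\in(0,1)$ and an inverse temperature $\beta>0$. The archetypes have independent uniform entries $\xi_i^\mu\in\{-1,+1\}$, for $i\le N$ and $\mu\le K$. Given the archetypes, the entries $\eta_i^{\mu,a}$, $a\le M$, of the examples are independent and equal $\pm\xi_i^\mu$ with probability $(1\pm r)/2$. Set
\[
\rho=\frac{1-r^2}{Mr^2},\qquad \cR=r^2(1+\rho),\qquad \beta'=\frac{2\beta}{P!},\qquad
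\phi_i^\mu=\frac{1}{M\sqrt{\cR}}\sum_{a=1}^M\eta_i^{\mu,a}.
\]
The $\phi_i^\mu$ are i.i.d.\ and symmetric, have unit variance, and satisfy $|\phi_i^\mu|\le\cR^{-1/2}$.

\begin{definition}
For $\sigma\in\{-1,+1\}^N$, the Hamiltonian is given by $-\beta\mathcal H=\sum_{\mu=1}^K X_\mu$, where\footnote{This is the normalization in which Proposition 1 of \cite{source} is computed. Summing instead over ordered tuples of distinct indices, with a prefactor $1/2$, only rescales $\beta$.}
\begin{equation}\label{eq:X}
X_\mu(\sigma)=\frac{\beta}{N^{P-1}}\sum_{i_1<\dots<i_P}\phi_{i_1}^\mu\cdots\phi_{i_P}^\mu\,\sigma_{i_1}\cdots\sigma_{i_P}.
\end{equation}
The quenched statistical pressure in a field $J\in\mathbb R$ along the first archetype is
\[
\cA_N(J)=\frac1N\,\E\ln\sum_\sigma\exp\Big(J\sum_{i=1}^N\xi_i^1\sigma_i+\sum_{\mu=1}^K X_\mu(\sigma)\Big).
\]
The load $\gamma\in[0,\infty)$ is defined by $K/N^{P-1}\to2\gamma/P!$ as $N\to\infty$.
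\end{definition}

\begin{definition}
The order parameters are
\[
m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad
n_\mu=\frac{r}{\cR NM}\sum_{i,a}\eta_i^{\mu,a}\sigma_i,\qquad
q_{12}=\frac1N\sum_i\sigma_i^{(1)}\sigma_i^{(2)},
\]
where $\sigma^{(1)},\sigma^{(2)}$ are two replicas. We also write $x_\mu=\sqrt{1+\rho}\;n_\mu=\frac1N\sum_i\phi_i^\mu\sigma_i$.
\end{definition}

\section{Analytical findings}\label{sec:findings}

We use the interpolation of \cite{source}, but leave the Hebbian couplings in place.

\begin{definition}
Given $\bar n\in\mathbb R$ and $\bar q\in[0,1]$, put
\[
\bar x=\sqrt{1+\rho}\;\bar n,\qquad \psi=\beta'\frac P2\,\bar x^{P-1},\qquad A=\beta'\sqrt{\gamma\frac P2\,\bar q^{P-1}}.
\]
Let $Y_1,\dots,Y_N$ be standard Gaussians, independent of each other and of the dataset. For $t\in[0,1]$ set
\begin{equation}\label{eq:Ht}
H_t=JNm_1+tX_1+(1-t)N\psi x_1+\sqrt t\sum_{\mu=2}^K X_\mu+\sqrt{1-t}\,A\sum_{i=1}^N Y_i\sigma_i .
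\end{equation}
The interpolating pressure is $\cA_N(J,t)=\frac1N\E\ln\sum_\sigma e^{H_t(\sigma)}$, so that $\cA_N(J,1)=\cA_N(J)$. We denote by $\omega_t$ the probability measure proportional to $e^{H_t}$, and put $\av{\cdot}_t=\E\,\omega_t^{\otimes2}(\cdot)$.
\end{definition}

In \cite{source}, replica symmetry means that all the order parameters concentrate at their means under the interpolating measure, and these means are treated as constants along the interpolation. For $\mu\ge2$ we have $\av{n_\mu}_t=0$, because $X_\mu$ is even in $\phi^\mu$. Since the number of order parameters grows with $N$, we specify that they concentrate simultaneously.

\begin{assumption}[Replica symmetry]\label{ass:RS}
There are constants $\bar n,\bar m,\bar q$ such that, for every $t\in[0,1)$, in probability under $\av{\cdot}_t$ as $N\to\infty$,
\[
\text{\rm(a)}\quad (n_1,m_1,q_{12})\to(\bar n,\bar m,\bar q),
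\qquad\qquad
\text{\rm(b)}\quad \max_{\mu\ge2}|n_\mu|\to0 .
\]
\end{assumption}

\begin{remark}
Part (b) says that no archetype other than the first is retrieved. It is not displayed separately in \cite{source}, where it enters when the terms $\mu\ge2$ are treated as noise. Proposition~\ref{prop:counter} shows that it cannot be left out there. We assume nothing at $t=1$, where for $J=0$ the spin-flip symmetry would force $\bar n=\bar q=0$.
\end{remark}

\subsection{High-load regime}\label{sec:high}

\begin{proposition}[Proposition 1 of \cite{source}]\label{prop:main}
Write $\xi=\xi_1^1$, $\tilde\eta=\frac1{rM}\sum_a\eta_1^{1,a}$, $Y=Y_1$ and
\[
h=J\xi+\beta'\frac P2(1+\rho)^{P/2-1}\bar n^{P-1}\tilde\eta+Y\beta'\sqrt{\gamma\frac P2\,\bar q^{P-1}} .
\]
Under Assumption~\ref{ass:RS}, $\cA_N(J)$ converges to
\begin{equation}\label{eq:RS}
\cA(J)=\E\ln2\cosh h-\frac{\beta'}2(P-1)(1+\rho)^{P/2}\bar n^P+\gamma\frac{\beta'^2}4\Big(1-P\bar q^{P-1}+(P-1)\bar q^P\Big),
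\end{equation}
and the order parameters satisfy
\begin{equation}\label{eq:self}
\bar n=\frac{\E[\tilde\eta\tanh h]}{1+\rho},\qquad \bar q=\E\tanh^2h,\qquad \bar m=\E[\xi\tanh h].
\end{equation}
Moreover, for every $J'\in\mathbb R$,
\begin{equation}\label{eq:slope}
\liminf_{N\to\infty}\cA_N(J')\ge\cA(J)+(J'-J)\,\bar m ,
\end{equation}
so $\bar m$ is the $J$-derivative of the limiting pressure whenever that derivative exists.
\end{proposition}

The proof is in Appendix~\ref{app:main}. At $J=0$, Eqs.~\eqref{eq:self} are the self-consistency equations of \cite{source}. The value $\gamma=0$ is allowed, so the low-load regime $K=O(N^b)$, $b<P-1$, needs no separate treatment.

\subsection{Comparison with the Gaussian interpolation}\label{sec:gauss}

Let $G_\mu$ be obtained from \eqref{eq:X} by replacing the products $\phi^\mu_{i_1}\cdots\phi^\mu_{i_P}$ with independent standard Gaussians. Putting $G_\mu$ in place of $X_\mu$ for $\mu\ge2$ in \eqref{eq:Ht} gives the \emph{Gaussian interpolation}, whose pressure at $t=1$ we call $\cA_N^G(J)$. In \cite{source} the Gaussian model is identified with the network, and replica symmetry is imposed along this path.\footnote{There $X_1$ is also replaced by $\frac{\beta'}2Nx_1^P$. By \eqref{eq:newton} the difference is bounded, so it affects neither the limiting pressure nor convergence in probability to a constant.} The same proof covers this form of the hypothesis.

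\begin{proposition}\label{prop:gauss}
Suppose that (a) holds along the Gaussian interpolation. Then $\cA_N^G(J)$ converges to \eqref{eq:RS}, and \eqref{eq:self} holds. Suppose also that (b) holds for the network itself ($t=1$), either at the field $J$ or at each field of a sequence converging to $J$. Then all the conclusions of Proposition~\ref{prop:main} hold.
\end{proposition}

Without (b), the identification of the two models can fail. When $M=2$, the two examples of the first archetype cancel on a positive fraction of the sites, and those neurons are free to retrieve a second archetype. This is the mechanism of multitasking networks \cite{multi}.

\begin{proposition}\label{prop:counter}
Let $M=2$, $J=0$, $K\ge2$ and $p=(1+r^2)/2$, and suppose that
\begin{equation}\label{eq:gap}
\frac{\beta'}2\,p^{P/2}(1-p)^P>\ln2+\frac P4\gamma\beta'^2 .
\end{equation}
Then $\liminf\cA_N(0)$ is strictly larger than $\limsup\cA^G_N(0)$, and strictly larger than the right-hand side of \eqref{eq:RS} for every $\bar n\in\mathbb R$ and $\bar q\in[0,1]$. For $\gamma=0$ this happens although (a) holds along the Gaussian interpolation.
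\end{proposition}

Condition \eqref{eq:gap} holds when $\beta'$ is large and $\gamma\ge0$ is then small enough. The proofs are in Appendices~\ref{app:gauss} and \ref{app:counter}.

\section{Conclusion and outlooks}\label{sec:end}

The RS description of the dense supervised network follows from one interpolation and one Taylor expansion, at any finite $M$. The proof uses only that the $\phi_i^\mu$ are i.i.d., centred, bounded and of unit variance, so it applies to other pattern laws with these properties. Like \cite{source}, we do not determine the region where replica symmetry holds. By Proposition~\ref{prop:counter}, a formula valid for all values of the control parameters would have to allow several archetypes to be retrieved at once.

\appendix

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

Throughout, $N$ is large. The constants $C$, and those implicit in $O(\cdot)$, do not depend on $N$, $J$, $t$, the configurations, or the $s$ and $\nu$ below. Put $\delta=N^{1-P/2}\le1/N$ and $v=\beta^2/P!$, and fix $\eps>0$ by $\beta'\eps^{P-2}=\cR/4$. For each $\sigma$ and $\mu$, Hoeffding's inequality gives
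\begin{equation}\label{eq:hoeff}
\Prob\big(\sqrt N\,|x_\mu(\sigma)|>u\big)\le2e^{-\cR u^2/2},\qquad u\ge0 .
\end{equation}
We need two lemmas.

\begin{lemma}\label{lem:one}
Write $X=X_\mu$ and $x=x_\mu$. Let $\nu$ be a non-random probability measure on $\{-1,+1\}^N$, and for $s\in[0,1]$ let $\nu_s$ be the probability measure proportional to $e^{sX}\nu$. Then
\[
\E\,\nu_s(X)=s\,v\delta^2\big[1-\E\,\nu_s^{\otimes2}(q_{12}^P)\big]+O(\delta^2/N)+O(N)\,\E\,\nu_s(|x|>\eps).
\]
\end{lemma}

\begin{proof}
\emph{Moments.} Let $y_i=\phi_i^\mu\sigma_i/\sqrt N$ and $g=\sum_iy_i=\sqrt N\,x$. Then $X=\beta\delta\,e_P(y)$, where $e_P$ is the elementary symmetric polynomial. By Newton's identities, $P!\,e_P(y)-g^P$ is a polynomial in $g$ of degree at most $P-2$. Its coefficients are polynomials in the sums $\sum_iy_i^k$, $2\le k\le P$, which are bounded. Since $|g|\le C\sqrt N$,
\begin{equation}\label{eq:newton}
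\Big|X-\frac{\beta'}2Nx^P\Big|\le C\delta\,(1+|g|)^{P-2}\le C .
\end{equation}
Let $U=X\,\mathbf 1\{|x|\le\eps\}$. By \eqref{eq:newton} and the choice of $\eps$, we have $|U|\le C\delta(1+|g|)^P$ and $2|U|\le C+\cR g^2/4$. Hence
\begin{equation}\label{eq:mom}
\begin{gathered}
\E\,|U(\sigma)|^ke^{2|U(\sigma)|}=O(\delta^k)\quad(k=1,3),\qquad \E\,U(\sigma)=O(\delta^2/N),\\
\E\,U(\sigma^{(1)})U(\sigma^{(2)})=v\delta^2q_{12}^P+O(\delta^2/N).
\end{gathered}
\end{equation}
The first estimate follows from \eqref{eq:hoeff}. The other two hold for $X$, because the products $\phi^\mu_{i_1}\cdots\phi^\mu_{i_P}$ are centred and orthonormal, and only $O(N^{P-1})$ of the $N^P$ index tuples have a repetition. They pass to $U$ because $|X|\le CN$ and $\Prob(|x|>\eps)$ is exponentially small.

\emph{Expansion.} Let $\pi_s$ be the probability measure proportional to $e^{sU}\nu$. Jensen's inequality gives $1/\nu(e^{sU})\le\nu(e^{|U|})$. Increasing functions of $|U|$ are positively correlated, so
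\[
\pi_s(|U|^k)\le\nu(|U|^ke^{|U|})\,\nu(e^{|U|})\le\nu(|U|^ke^{2|U|}).
\]
Thus $\E\,\pi_s(|U|^k)=O(\delta^k)$ for $k=1,3$. The first derivative of $s\mapsto\pi_s(U)$ is the variance of $U$ under $\pi_s$. The second is its third central moment, of modulus at most $8\pi_s(|U|^3)$. Taylor's formula with integral remainder and \eqref{eq:mom} give
\begin{equation}\label{eq:taylor}
\begin{aligned}
\E\,\pi_s(U)&=\E\,\nu(U)+s\,\E\big[\nu(U^2)-\nu(U)^2\big]+O(\delta^3)\\
&=s\,v\delta^2\big[1-\nu^{\otimes2}(q_{12}^P)\big]+O(\delta^2/N).
\end{aligned}
\end{equation}
Since $|\partial_s\pi_s^{\otimes2}(q_{12}^P)|\le4\pi_s(|U|)$, we also have $\nu^{\otimes2}(q_{12}^P)=\E\,\pi_s^{\otimes2}(q_{12}^P)+O(\delta)$.

\emph{Removing the cutoff.} By \eqref{eq:newton}, $X\ge U$ everywhere, with equality on $\{|x|\le\eps\}$. Hence $\nu_s\le\pi_s$ pointwise on that set, and the total variation distance between $\nu_s$ and $\pi_s$ is at most $\nu_s(|x|>\eps)$. Since $|U|\le|X|\le CN$, replacing $(\pi_s,U)$ with $(\nu_s,X)$ costs at most $CN\,\E\,\nu_s(|x|>\eps)$.
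\end{proof}

\begin{lemma}\label{lem:few}
Let $D(\sigma)$ be the number of $\mu\ge2$ with $|x_\mu(\sigma)|>\eps$. Then $\av D_t\le C$ for all $t\in[0,1]$, and $\av D_t\to0$ at every $t$ where (b) holds.
\end{lemma}

\begin{proof}
Fix an integer $d\ge2/(\cR\eps^2)$. By \eqref{eq:hoeff}, independence in $\mu$ and a union bound,
\[
\Prob\big(\max_\sigma D(\sigma)\ge d\big)\le2^N\big(2Ke^{-\cR\eps^2N/2}\big)^d\le(2K)^d(2/e)^N .
\]
As $D\le K=O(N^{P-1})$, it follows that $\av D_t\le d\,\av{\mathbf 1\{D\ge1\}}_t+o(1)$, uniformly in $t$ and $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $\tilde\eta=\sqrt{1+\rho}\,\phi_1^1$, the fields $h_i=J\xi_i^1+\psi\phi_i^1+AY_i$ are independent copies of $h$. At $t=0$ we have $H_0=\sum_ih_i\sigma_i$, so $\omega_0(\sigma_i)=\tanh h_i$. For every $N$, therefore, $\cA_N(J,0)=\E\ln2\cosh h$ and
\[
\av{n_1}_0=\frac{\E[\tilde\eta\tanh h]}{1+\rho},\qquad \av{q_{12}}_0=\E\tanh^2h,\qquad \av{m_1}_0=\E[\xi\tanh h].
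\]
The order parameters are bounded, so (a) at $t=0$ gives \eqref{eq:self}.

For $0<t<1$, differentiating and integrating by parts in each $Y_i$ gives
\[
\partial_t\cA_N(J,t)=\Big\langle\frac{X_1}N-\psi x_1\Big\rangle_t+\frac1{2N\sqrt t}\sum_{\mu=2}^K\av{X_\mu}_t-\frac{A^2}2\big(1-\av{q_{12}}_t\big).
\]
For each $\mu\ge2$, condition on $\xi^1$, on the $Y_i$ and on all $\phi^{\mu'}$ with $\mu'\ne\mu$. Apply Lemma~\ref{lem:one} with $s=\sqrt t$ and $\nu\propto e^{H_t-\sqrt tX_\mu}$, so that $\nu_s=\omega_t$. Using \eqref{eq:newton} for $X_1$, and $K\delta^2=O(N)$, we obtain
\begin{equation}\label{eq:stream}
\begin{aligned}
\partial_t\cA_N(J,t)={}&\Big\langle\frac{\beta'}2x_1^P-\psi x_1\Big\rangle_t+\frac{(K-1)v\delta^2}{2N}\big(1-\av{q_{12}^P}_t\big)\\
&-\frac{A^2}2\big(1-\av{q_{12}}_t\big)+O\Big(\frac{N^{-1}+\av D_t}{\sqrt t}\Big).
\end{aligned}
\end{equation}
Here $(K-1)v\delta^2/(2N)\to\gamma\beta'^2/4$. By Lemma~\ref{lem:few}, $|\partial_t\cA_N|\le C/\sqrt t$ at every value of the field, with no assumption. Under Assumption~\ref{ass:RS}, the right-hand side of \eqref{eq:stream} converges for each $t\in(0,1)$ to
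\[
-\frac{\beta'}2(P-1)\bar x^P+\gamma\frac{\beta'^2}4\Big(1-\bar q^P-P\bar q^{P-1}(1-\bar q)\Big).
\]
Integrating over $t$ by dominated convergence and adding $\cA_N(J,0)$ gives \eqref{eq:RS}.

Finally, with $\psi$ and $A$ fixed, convexity in the field gives
\[
\cA_N(J',t)\ge\cA_N(J,t)+(J'-J)\av{m_1}_t .
\]
Each of the two pressures is within $C(1-\sqrt t)$ of its value at $t=1$. Letting $N\to\infty$ and then $t\to1$ gives \eqref{eq:slope}.
\end{proof}

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

The process $G_\mu$ is centred Gaussian with the covariance of $X_\mu$, so $U=G_\mu$ satisfies \eqref{eq:mom} without any cutoff. The expansion step used nothing else. Hence Lemma~\ref{lem:one} holds for $G_\mu$ without its last term, and \eqref{eq:stream} holds along the Gaussian interpolation without $\av D_t$. The proof above then gives \eqref{eq:RS}--\eqref{eq:slope} for $\cA_N^G$.

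To return to the network, let $U_\mu=X_\mu\mathbf 1\{|x_\mu|\le\eps\}$. Integrating \eqref{eq:taylor} over $s\in[0,1]$, for both $U_\mu$ and $G_\mu$, gives
\[
\E\ln\nu(e^{U_\mu})=\E\ln\nu(e^{G_\mu})+O(\delta^2/N).
\]
As in Lindeberg's method, we replace $G_\mu$ by $U_\mu$ for one $\mu\ge2$ at a time, taking for $\nu$ the Boltzmann-Gibbs measure of the remaining terms. The pressure changes by $O(K\delta^2/N^2)=O(1/N)$ in total.

Next, $W=\sum_{\mu\ge2}(X_\mu-U_\mu)$ satisfies $0\le W\le CND$. Restoring $W$ raises the logarithm of the partition function by $-\ln\omega_1(e^{-W})$, which is at most $\omega_1(W)$ by Jensen's inequality. Thus
\[
-C/N\le\cA_N(J)-\cA_N^G(J)\le C/N+C\av D_1 .
\]
By Lemma~\ref{lem:few}, the difference tends to zero at every field where (b) holds at $t=1$. Both pressures are $1$-Lipschitz in $J$, so it also tends to zero at limits of such fields. This gives \eqref{eq:RS} for $\cA_N$. The left inequality at $J'$ gives \eqref{eq:slope}. \qed

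\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

For $M=2$ we have $\cR=p$, and $|\phi_i^\mu|$ equals $p^{-1/2}$ with probability $p$ and zero otherwise. Let $\sigma_i^*=\operatorname{sign}\phi_i^1$ if $\phi_i^1\ne0$, and $\sigma_i^*=\operatorname{sign}\phi_i^2$ otherwise, with $\operatorname{sign}0=1$. By the law of large numbers, $x_1(\sigma^*)\to\sqrt p$ and $x_2(\sigma^*)\to(1-p)\sqrt p$. Also $\E X_\mu(\sigma^*)=0$ for $\mu\ge3$. Keeping only $\sigma^*$ in the partition function and using \eqref{eq:newton},
\[
\liminf_N\cA_N(0)\ge\frac{\beta'}2p^{P/2}\big[1+(1-p)^P\big].
\]
On the other hand, both $\limsup\cA_N^G(0)$ and the right-hand side of \eqref{eq:RS} are at most
\[
\ln2+\frac{\beta'}2p^{P/2}+\frac P4\gamma\beta'^2 .
\]
For the former, apply Jensen's inequality to the Gaussian couplings and use $\max_\sigma|x_1|\to\sqrt p$. For the latter, use $\E\ln\cosh h\le|\psi|\sqrt p+A^2/2$ and Young's inequality $P|\bar x|^{P-1}\sqrt p\le(P-1)\bar x^P+p^{P/2}$. With \eqref{eq:gap}, this proves the first assertion.

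Now let $\gamma=0$, and let $\omega_t$ refer to the Gaussian interpolation. Then $A=0$. The sum $\sum_{\mu\ge2}G_\mu(\sigma)$ has variance $o(N)$, so by a union bound it is $o(N)$ uniformly in $\sigma$, in probability. The entropy per neuron of the configurations with $x_1\approx x$ is
\[
S(x)=(1-p)\ln2+p\,\mathrm{Ent}\Big(\frac{1+x/\sqrt p}2\Big),\qquad |x|\le\sqrt p,
\]
where $\mathrm{Ent}$ is the binary entropy. The function $S$ is strictly concave, with infinite slope at the endpoints.

Choose $\bar x$ to maximize $f_1(x)=S(x)+\frac{\beta'}2x^P$. Then $S'(\bar x)+\psi=0$, so $\bar x$ is the unique maximizer of $f_0(x)=S(x)+\psi x$. It is therefore the unique maximizer of $tf_1+(1-t)f_0$ for each $t<1$, and Laplace's method gives $x_1\to\bar x$ under $\av{\cdot}_t$.

On the set $\{|x_1-\bar x|\le\theta\}$, the exponent $H_t-H_0$ is constant up to $O(\theta N)+o(N)$. The $\omega_0$-measure of this set tends to one, so on it $\omega_t\le e^{C\theta N+o(N)}\omega_0$. Let $\bar m=\E[\xi\tanh h]$ and $\bar q=\E\tanh^2h$, and fix $\kappa>0$. Under the product measure $\omega_0^{\otimes2}$, a deviation of $(m_1,q_{12})$ from $(\bar m,\bar q)$ by more than $\kappa$ has probability at most $e^{-\kappa^2N/C}$. This holds with probability tending to one over the dataset, by the law of large numbers and Hoeffding's inequality. Taking $\theta$ small compared with $\kappa^2$ proves (a). \qed

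\end{document}
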